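# A Short Proof of the Smoothing Bounds for a Class of Large-Scale Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Burer bound the number of iterations that Nesterov's smoothing technique needs for a class of linear programs in terms of an upper bound θ on the optimal value. They also show that θ can be lowered during the run, provided the excessive gap condition survives the change. We derive both results from one lemma, proved by adding three inequalities. The lemma also proves the theorem of Nesterov on which they rely. For a simplified iteration, our count is ½√(1+|𝓑|) times theirs, where |𝓑| is the number of zero-cost variables, each assumed to have a known bound. This gives their printed count or better when |𝓑| ≤ 3, which covers both of their applications. For general 𝓑 the factor √(1+|𝓑|) corrects a strong convexity parameter, and we show by example that their algorithm can violate the uncorrected bound.

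**Keywords:** smoothing technique, excessive gap condition, linear programming, iteration complexity

## 1 Introduction

The subject of this paper is the linear program

$$\min\{c^T\alpha+w^T\xi:\ A\alpha-b\le\xi,\ \ \alpha,\xi\ge0\},\tag{P}$$

with data $A\in\Re^{m\times n}$, $b\in\Re^m$, $c\in\Re^n_+$ and $w\in\Re^m_+$. Ranking problems and 1-norm support vector machines take this form, often with a large dense $A$. Eliminating $\xi$ leaves the nonsmooth problem

$$\theta^*=\min_{\alpha\ge0}\ p(\alpha),\qquad p(\alpha):=c^T\alpha+w^T(A\alpha-b)^+ .$$

We call $\alpha\ge0$ an *$\epsilon$-solution* if $p(\alpha)-\theta^*\le\epsilon$. Write $W:=\operatorname{Diag}(w)$ and $\mathcal B:=\{i:c_i=0\}$, and let $A^i$ be the $i$th column of $A$. We suppose $WA\ne0$, since otherwise $\alpha=0$ is optimal. We work under the hypotheses of Chen and Burer (2011).

**Assumption 1.0.1.** *We are given a vector $h>0$ such that $\alpha_{\mathcal B}\le h$ for some optimal $\alpha$, and a number $\theta>0$ with $\theta\ge\theta^*$.*

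Define

$$L(\theta):=\max\Big\{\max_{i\in\mathcal B}\frac{h_i\|WA^i\|_2}{\theta},\ \max_{i\notin\mathcal B}\frac{\|WA^i\|_2}{c_i}\Big\},\tag{1}$$

$$N(\theta):=\frac{L(\theta)}{\epsilon}\sqrt{2m\big[\ln(n+1-|\mathcal B|)+|\mathcal B|\exp(-1)\big]}.$$

The main result of Chen and Burer (Propositions 3.2.1 and 3.2.2) is that the smoothing technique finds an $\epsilon$-solution in $\theta N(\theta)$ iterations. Their Proposition 4.0.1 lowers the total to $\theta^+N(\theta^+)$, without a restart, when a better bound $\theta^+$ preserves the excessive gap condition.

We prove these statements with the counts multiplied by

$$\kappa:=\tfrac12\sqrt{1+|\mathcal B|}.$$

The factor $\frac12$ comes from using a simpler iteration. The square root is a correction: their entropy function has strong convexity parameter $1$ on a simplex, but not on the product of a simplex and a box. Their two applications have $|\mathcal B|=0$ and $|\mathcal B|=2$, so $\kappa<1$ in both. For $|\mathcal B|\ge4$ we do not obtain the printed count, and Section 5.2 shows that it fails for their algorithm when $|\mathcal B|$ is large. Numbering and corrections refer to the 2011 preprint; we have not examined the journal version.

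Two kinds of argument are already available. The first is that of Nesterov (2005b), whose theorem Chen and Burer quote. It uses Lipschitz continuity of the gradients of two smoothed objectives, a specially constructed starting point, and alternating primal and dual steps. Tran Dinh et al. (2011) and Tran-Dinh et al. (2015) shrink both smoothing parameters at once, as we do, but retain the gradient estimates. Steps made of three smoothed best responses appear in Soheili and Peña (2012) and Hien et al. (2017), for problems that are strongly convex on one side.

The second kind adds up inequalities along the whole run (Nemirovski, 2004; Rakhlin and Sridharan, 2013; Chambolle and Pock, 2016; Song et al., 2021). Closest to this paper is the work of Wang and Abernethy (2018) and Wang et al. (2021, 2022), in which an optimistic regularized leader plays against a leader who sees the current move. The last of these papers explains the method of Soheili and Peña in this way. For fixed θ, our iteration for (P) is such a pairing, and the cancellation of squared step lengths is an idea from that literature. The fixed-θ rate can be assembled there from two regret bounds and a theorem converting regret into a duality gap. We claim neither the iteration nor that rate as new.

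Our contribution is to carry out the cancellation inside a single step, for an arbitrary pair of functions. The resulting lemma needs no gradients, Bregman distances, regret bounds or telescoping sums, and the induction starts for free. Its only hypothesis on the current point is the excessive gap condition. It therefore also covers a change of θ, which a regret bound for a fixed game does not address.

Section 2 proves the lemma and the general convergence theorem. Section 3 applies them to (P), and Section 4 treats the update of θ, completing the proof. Section 5 is supplementary: it applies the same lemma to the original algorithm and gives the counterexample.

## 2 The Smoothing Technique

### 2.1 Notation and terminology

Let $Q_1,Q_2$ be nonempty compact convex sets in finite-dimensional spaces with arbitrary norms $\|\cdot\|_1,\|\cdot\|_2$. Let $\hat f$ and $\hat\phi$ be continuous convex functions on $Q_1$ and $Q_2$, and let $\hat A$ be linear with $\langle\hat Ax,u\rangle\le L\|x\|_1\|u\|_2$ for all $x,u$, where $L>0$. Put

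$$K(x,u):=\hat f(x)+\langle\hat Ax,u\rangle-\hat\phi(u),\qquad f(x):=\max_{Q_2}K(x,\cdot),\qquad\phi(u):=\min_{Q_1}K(\cdot,u).$$

Then $\phi(u)\le K(x,u)\le f(x)$. All minima and maxima below are over $Q_1$ or $Q_2$.

A continuous function $g$ is *$\lambda$-strongly convex*, for $\lambda>0$, if

$$g((1-t)y+tx)\le(1-t)g(y)+tg(x)-\tfrac\lambda2t(1-t)\|x-y\|^2\qquad(0<t<1).$$

Adding a convex function preserves this property. If $y$ minimizes $g$, the left side is at least $g(y)$. Rearranging, dividing by $t$ and letting $t\to0$ gives

$$g(y)+\tfrac\lambda2\|x-y\|^2\le g(x).\tag{2}$$

Fix *prox-functions* $d_1,d_2$: each $d_i$ is $\sigma_i$-strongly convex on $Q_i$, with $0\le d_i\le D_i$ and $D_i>0$. The smoothed objectives are

$$f_{\mu_2}(x):=\max\{K(x,\cdot)-\mu_2d_2\},\qquad\phi_{\mu_1}(u):=\min\{K(\cdot,u)+\mu_1d_1\}.$$

Nesterov's *excessive gap condition* is $f_{\mu_2}(x)\le\phi_{\mu_1}(u)$. Iteration counts are rounded up to integers.

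### 2.2 A primal-dual step

**Lemma 2.2.1.** *Let $R$ be $\lambda_1$-strongly convex on $Q_1$ and $-P$ be $\lambda_2$-strongly convex on $Q_2$, where $\lambda_1\lambda_2\ge L^2$. Define*

$$v:=\arg\max P,\qquad y:=\arg\min\{R+K(\cdot,v)\},\qquad v^+:=\arg\max\{P+K(y,\cdot)\}.\tag{3}$$

*If $\max P\le\min R$, then $\max\{P+K(y,\cdot)\}\le\min\{R+K(\cdot,v^+)\}$.*

*Proof.* Fix $x\in Q_1$, and put $a_1:=\frac{\lambda_1}2\|x-y\|_1^2$ and $a_2:=\frac{\lambda_2}2\|v^+-v\|_2^2$. Then

$$\begin{aligned}
P(v^+)+a_2&\le R(y),\\
R(y)+K(y,v)+a_1&\le R(x)+K(x,v),\\
K(y,v^+)-K(y,v)+K(x,v)-K(x,v^+)&\le a_1+a_2 .
\end{aligned}$$

The first line is (2) for $-P$, together with $P(v)\le R(y)$. The second is (2) for $R+K(\cdot,v)$. In the third, the left side equals $\langle\hat A(y-x),v^+-v\rangle$, which is at most $2\sqrt{a_1a_2}$. Adding the three lines gives

$$P(v^+)+K(y,v^+)\le R(x)+K(x,v^+).\qquad\square$$

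The method averages the points supplied by the lemma. Set

$$\Gamma:=L\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}},\qquad\beta_i:=\frac{\Gamma}{D_i},$$

so that $(\beta_1\sigma_1)(\beta_2\sigma_2)=L^2$.

**Algorithm 1.** Take any $(x^0,u^0)\in Q_1\times Q_2$. For $k=0,1,\dots$, compute the points (3) for

$$P_k:=kK(x^k,\cdot)-\beta_2d_2,\qquad R_k:=kK(\cdot,u^k)+\beta_1d_1,$$

and set

$$x^{k+1}:=\frac{kx^k+y}{k+1},\qquad u^{k+1}:=\frac{ku^k+v^+}{k+1}.$$

Its invariant is

$$\max P_k\le\min R_k.\tag{EGC}$$

For $k\ge1$ this is the excessive gap condition with $\mu_i=\beta_i/k$. For $k=0$ it is automatic, because $P_0\le0\le R_0$.

**Theorem 2.2.1.** *An iteration of Algorithm 1 takes any pair satisfying (EGC) at index $k$ to a pair satisfying it at index $k+1$. For $k\ge1$, (EGC) implies*

$$0\le f(x^k)-\phi(u^k)\le\frac{2\Gamma}{k}.\tag{4}$$

*In particular, the iterates satisfy (4) for every $k\ge1$.*

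*Proof.* Since $K$ is convex in $x$ and concave in $u$,

$$P_{k+1}\le P_k+K(y,\cdot),\qquad R_k+K(\cdot,v^+)\le R_{k+1}.$$

Lemma 2.2.1 with $\lambda_i=\beta_i\sigma_i$ now gives the first claim. For the second, $\beta_id_i\le\Gamma$ gives

$$kf(x^k)-\Gamma\le\max P_k\le\min R_k\le k\phi(u^k)+\Gamma.\qquad\square$$

Thus $2\Gamma/\epsilon$ iterations give gap at most $\epsilon$. The theorem quoted by Chen and Burer allows $4\Gamma/\epsilon$.

## 3 Applying the Technique to the Linear Program

### 3.1 Reformulation

We use the variables and prox-functions of Chen and Burer. Let $\mathcal S:=\{1,\dots,n+1\}\setminus\mathcal B$ and

$$Q_1:=\Big\{x\in[0,1]^{n+1}:\sum_{i\in\mathcal S}x_i=1\Big\},\qquad Q_2:=[0,1]^m.$$

Associate with $x\in Q_1$ the vector $\alpha\in\Re^n$ given by

$$\alpha_i=h_ix_i\quad(i\in\mathcal B),\qquad\alpha_i=\theta x_i/c_i\quad(i\notin\mathcal B).\tag{5}$$

This maps $Q_1$ onto $\{\alpha\ge0:\alpha_{\mathcal B}\le h,\ c^T\alpha\le\theta\}$. That set contains an optimal solution, by Assumption 1.0.1 and $c^T\alpha\le p(\alpha)$.

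Define $\hat A$, $\hat e$ and $\hat b$ by $\theta\hat Ax=WA\alpha$, $\theta\langle\hat e,x\rangle=c^T\alpha$ and $\hat b=Wb$, with $x_{n+1}$ having coefficient zero. Take

$$K(x,u):=\langle\hat e,x\rangle+\langle\hat Ax-\hat b/\theta,u\rangle.$$

Maximizing over each $u_j\in[0,1]$ gives $\theta f(x)=p(\alpha)$. Hence $\theta\phi(u)\le\theta\min f=\theta^*$, and

$$0\le p(\alpha)-\theta^*\le\theta\big(f(x)-\phi(u)\big).\tag{6}$$

### 3.2 Parameters and complexity

Use the $\ell_1$-norm for $x$ and the Euclidean norm for $u$. The largest Euclidean norm of a column of $\hat A$ is $L(\theta)$, so we may take $L=L(\theta)$. With $e$ the all-ones vector and $0\ln0=0$, let

$$d_1(x):=D_1+\sum_ix_i\ln x_i,\qquad D_1:=\ln|\mathcal S|+|\mathcal B|\exp(-1),\qquad d_2(u):=\tfrac12\|u-e/2\|_2^2.$$

Then $\sigma_2=1$ and $D_2=m/8$. Each $x_i\ln x_i$ lies in $[-\exp(-1),0]$, and the terms indexed by $\mathcal S$ sum to at least $-\ln|\mathcal S|$ by convexity. So $0\le d_1\le D_1$.

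For $\sigma_1$ we use the Cauchy–Schwarz argument of Nesterov (2005a). At a positive point $x\in Q_1$ and for any $z$,

$$\|z\|_1^2\le\Big(\sum_ix_i\Big)\Big(\sum_i\frac{z_i^2}{x_i}\Big)\le(1+|\mathcal B|)\,\langle\nabla^2d_1(x)z,z\rangle.$$

This gives strong convexity with $\sigma_1=1/(1+|\mathcal B|)$ along segments between positive points, and by continuity on all of $Q_1$.

**Proposition 3.2.1.** *Under Assumption 1.0.1, for every $\epsilon>0$, Algorithm 1 satisfies*

$$0\le f(x^k)-\phi(u^k)\le\epsilon\qquad\text{for all }k\ge\kappa N(\theta).$$

*The point $\alpha^k$ associated with $x^k$ by (5) is an $\epsilon$-solution for all $k\ge\kappa\,\theta N(\theta)$.*

*Proof.* The parameters above give $2\Gamma=L(\theta)\sqrt{(1+|\mathcal B|)mD_1/2}=\kappa\epsilon N(\theta)$. Apply (4) and (6). □

### 3.3 Algorithm

The subproblems (3) have closed forms. First,

$$v=\operatorname{proj}_{[0,1]^m}\Big(\frac e2+\frac k{\beta_2}\big(\hat Ax^k-\hat b/\theta\big)\Big).$$

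Next, with $s:=-\big[(k+1)\hat e+\hat A^T(ku^k+v)\big]/\beta_1$,

$$y_i=\min\{1,\exp(s_i-1)\}\quad(i\in\mathcal B),\qquad y_i=\frac{\exp(s_i)}{\sum_{j\in\mathcal S}\exp(s_j)}\quad(i\in\mathcal S).\tag{7}$$

Finally, $K$ is affine in $x$, so $P_{k+1}=P_k+K(y,\cdot)$ and $v^+$ is the point $v$ of the next iteration. An iteration therefore costs one product with $\hat A$, one with $\hat A^T$, and $O(m+n)$ further operations.

## 4 Lowering θ During the Run

We now show the dependence on θ explicitly. At an iteration $k\ge1$, call a positive number $\theta^+\in[\theta^*,\theta)$ *admissible* if the current parameters $\mu_i=\beta_i/k$ satisfy

$$f_{\mu_2}(x^k;\theta^+)\le\phi_{\mu_1}(u^k;\theta^+).\tag{8}$$

This is condition (18) of Chen and Burer. To *switch* to $\theta^+$, keep $x^k$, $u^k$ and $k$, and from then on use $\theta^+$ in $K$, in $\beta_1,\beta_2$, and in (5).

**Proposition 4.0.1.** *After a switch to an admissible $\theta^+$ at iteration $k$, the point $\alpha^l$ is an $\epsilon$-solution for all*

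$$l\ge\max\{k,\ \kappa\,\theta^+N(\theta^+)\},$$

*where $l$ counts iterations from the original start. Moreover, $\theta^+N(\theta^+)\le\theta N(\theta)$. After several admissible switches, the statement holds for the most recent one.*

*Proof.* By (1), lowering θ does not decrease $L(\theta)$, and hence does not decrease $\beta_1$ or $\beta_2$. Since $d_i\ge0$, (8) implies (EGC) at index $k$ for the new data. Theorem 2.2.1 applies however the pair $(x^k,u^k)$ was obtained, so (4) and (6) hold with $\theta^+$ at every $l\ge k$. Finally, (1) shows that $\theta L(\theta)$ is nondecreasing in θ. □

Admissible values exist under the hypotheses of Chen and Burer's Lemma 4.0.1, by their continuity argument. Suppose (EGC) is strict and $f(x^k;\theta)<1$. Then $\theta^*\le\theta f(x^k;\theta)<\theta$. Both sides of (8) are continuous in $\theta^+$, being extrema of jointly continuous functions over fixed compact sets. So every $\theta^+<\theta$ close enough to θ is admissible.

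## 5 Applications to the Original Algorithm

### 5.1 The alternating scheme

Chen and Burer run Nesterov's alternating scheme, which we restate for the function $K$ of Section 3. Let

$$V_i(z,\cdot):=d_i(\cdot)-d_i(z)-\langle\nabla d_i(z),\cdot-z\rangle.$$

This function is $\sigma_i$-strongly convex and has minimum $0$ at $z$. The gradient of $d_1$ is needed only at points of the form (7), which are positive.

The scheme starts with $\mu_1=2\beta_1$, $\mu_2=\beta_2$ and

$$\bar x=\arg\min d_1,\qquad u^0=\arg\max\{K(\bar x,\cdot)-\beta_2d_2\},\qquad x^0=\arg\min\{K(\cdot,u^0)+\beta_1V_1(\bar x,\cdot)\}.$$

Iteration $k$ uses $\tau=2/(k+3)$. For odd $k$ it computes

$$\begin{aligned}
v&=\arg\max\{K(x^k,\cdot)-\mu_2d_2\},\\
y&=\arg\min\{K(\cdot,(1-\tau)u^k+\tau v)+\mu_1d_1\},\\
v^+&=\arg\max\{\tau K(y,\cdot)-(1-\tau)\mu_2V_2(v,\cdot)\},
\end{aligned}$$

sets $(x^{k+1},u^{k+1})=(1-\tau)(x^k,u^k)+\tau(y,v^+)$, and multiplies $\mu_2$ by $1-\tau$. For even $k$ the two spaces exchange roles, with $-K$ in place of $K$.

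If the $\beta_i$ are computed from $\sigma_1=1$, this is their Algorithm 4. By induction, $(\mu_1,\mu_2)=\big(\frac{2\beta_1}{k+1},\frac{2\beta_2}{k+2}\big)$ at even $k$, and the denominators are exchanged at odd $k$.

**Proposition 5.1.1.** *With $\sigma_1=1/(1+|\mathcal B|)$, the alternating scheme satisfies Propositions 3.2.1 and 4.0.1 with $2\kappa$ in place of $\kappa$. Here (8) is tested with the scheme's own $\mu_i$, which are recomputed from the new $\beta_i$ after a switch.*

*Proof.* Let $k$ be odd and suppose $f_{\mu_2}(x^k)\le\phi_{\mu_1}(u^k)$. Define $P$ and $R$ by

$$\tau P=(1-\tau)\big[f_{\mu_2}(x^k)-\mu_2V_2(v,\cdot)\big],\qquad\tau R=(1-\tau)K(\cdot,u^k)+\mu_1d_1 .$$

Then $\max P\le\min R$ because $d_1\ge0$. Since $K$ is affine in each argument, $v,y,v^+$ are the points (3). The product of the strong convexity parameters is

$$\frac{(1-\tau)\mu_1\mu_2\sigma_1\sigma_2}{\tau^2}=\frac{k+3}{k+2}L^2\ge L^2 .$$

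First-order optimality of $v$ gives $K(x^k,\cdot)-\mu_2d_2\le f_{\mu_2}(x^k)-\mu_2V_2(v,\cdot)$. Hence, by Lemma 2.2.1,

$$f_{(1-\tau)\mu_2}(x^{k+1})\le\tau\max\{P+K(y,\cdot)\}\le\tau\min\{R+K(\cdot,v^+)\}=\phi_{\mu_1}(u^{k+1}).$$

Even $k$ is symmetric.

For the starting pair, apply the lemma with the spaces exchanged to $R=\beta_1V_1(\bar x,\cdot)$ and $P=-\beta_2d_2$. Optimality of $\bar x$ gives $R\le\beta_1d_1\le2\beta_1d_1$, so $f_{\beta_2}(x^0)\le\phi_{2\beta_1}(u^0)$.

The excessive gap condition therefore holds throughout, and

$$f(x^k)-\phi(u^k)\le\mu_1D_1+\mu_2D_2\le\frac{4\Gamma}{k+1}.$$

Use this in place of (4) in the two earlier proofs. □

### 5.2 A counterexample to the uncorrected count

**Proposition 5.2.1.** *For all sufficiently large $n$, there are an instance satisfying Assumption 1.0.1 with $|\mathcal B|=n$ and an $\epsilon>0$ such that the alternating scheme with $\sigma_1=1$ has no $\epsilon$-solution among its iterates $k\le\theta N(\theta)$.*

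*Proof.* Take $m=2$, $c=0$, $w=e$, $h=e$, $\theta=1$ and $b=(\frac12,-\frac12)^T$. Let every column of $A$ be $\frac1n(1,-1)^T$. Then $p(\alpha)=|e^T\alpha/n-\frac12|$ and $\theta^*=0$.

Choose $\epsilon=\sqrt{8\exp(-1)/n}$, so that $\theta N(\theta)=1$. With $\sigma_1=1$, as $n\to\infty$,

$$\beta_2=\epsilon\to0,\qquad g:=\frac1{n\beta_1}=\sqrt{2n\exp(-1)}\to\infty .$$

By symmetry, the first $n$ coordinates of each primal point share a value $t$, with which we identify the point. Then $K=(t-\frac12)(u_1-u_2)$.

For large $n$, the start gives $\bar x=\exp(-1)$, $u^0=(0,1)$ and $x^0=\min\{1,\exp(g-1)\}=1$. Iteration $0$ has $\tau=\frac23$, and its three subproblems return, in order,

$$\min\{1,\exp(g/2-1)\}=1,\qquad(1,0),\qquad\exp(-g).$$

So $x^1=\frac13+\frac23\exp(-g)$. The errors at $x^0$ and $x^1$ tend to $\frac12$ and $\frac16$, while $\epsilon\to0$. □

The closed forms printed in Lemmas 3.2.1 and 3.2.2 of the preprint differ slightly from the exact solutions: they omit the $-1$ in (7) and the factor $\frac12$ in $d_2$. The example does not depend on this. With the printed formulas, the six points above become $1$, $(1,0)$, $\exp(1-g)$, $\exp(-g/2)$, $(0,1)$ and $1$. Then $x^0\to0$ and $x^1\to\frac23$, with the same limiting errors.

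## 6 Conclusion

The excessive gap condition is preserved because a strongly convex function grows quadratically away from its minimizer. Using this once in each space pays for the single bilinear cross term in a step. That observation yields the general $O(1/\epsilon)$ theorem, the bound $\kappa\,\theta N(\theta)$ for (P), and the improvement after any admissible update of θ. It also proves the corrected bounds for the alternating scheme used by Chen and Burer.
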